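\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\bf\Large Optimal Dynamic Reinsurance in a Multidimensional Portfolio with Arbitrary Contracts: Uniqueness, Regularity and a Sharp Error Bound}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the maximal survival probability of an insurer who reinsures several lines of business dynamically. Masoumifard and Zokaei characterized it as a viscosity solution for independent compound Poisson lines, three families of contracts and expected value premiums. We allow dependent L\'evy claims, Brownian perturbations and an arbitrary Borel menu of contracts and prices, assuming only that one contract is profitable. An explicit criterion decides whether ruin can be made arbitrarily unlikely from every positive surplus. If it cannot, the optimal survival function is log-concave and is the unique viscosity solution with limit one of the Hamilton--Jacobi--Bellman (HJB) equation, supplemented by an inequality at zero. This inequality cannot in general be omitted. For the three classical families, the solution is continuously differentiable except possibly at atoms of claims reinsured by excess-of-loss. For compound Poisson claims and any menu, we give a one-pass numerical scheme with an explicit error bound of order $h$, uniform on the whole half-line. This order is exact in every such model.
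\end{abstract}

\noindent{\bf Keywords:} L\'evy risk process; Dependent lines; Optimal reinsurance; Viscosity solution; Log-concavity; Rate of convergence.

\section{Introduction}

Reinsurance lowers the claims that an insurer pays, but it also slows the growth of the surplus, so the best cover depends on the current capital. For the ruin probability in the Cram\'er--Lundberg model, this problem was solved by \citet{S01} for proportional contracts and by \citet{HV} for excess-of-loss contracts, in both cases for continuous claim distributions. Investment was treated by \citet{HP} and \citet{S02}. For one line and contracts with positive net premium, \citet{AM} characterized the optimal survival function as a viscosity solution and constructed optimal stationary strategies.

Our starting point is \citet{MZ}. They consider independent lines, each with a proportional, excess-of-loss (XL) or limited excess-of-loss (LXL) contract. Their Theorem~3.2 identifies the optimal survival function as the only nondecreasing, locally Lipschitz viscosity solution that tends to one. Their Theorem~3.3, following \citet{No}, states that a finite difference scheme converges, without a rate.

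The closest later result known to us is that of \citet{LLY}. They prove viscosity uniqueness for one line with a Brownian perturbation and general retained loss functions. They assume mean-variance premiums, claims with full support and an exponential moment, and a net profit under every contract. In related work, \citet{MZb} treat dividends for correlated lines, \citet{PT} treat discounted penalties with possibly negative premiums, and \citet{LMS} minimize the ruin probability by switching between two L\'evy processes of bounded variation. \citet{NN} study parabolic equations on the whole space for sets of L\'evy triplets, under boundedness and small-jump conditions.

This paper improves the results of \citet{MZ} in three ways.
\begin{itemize}
\item[(1)] The characterization holds for every menu of spectrally negative L\'evy risks that contains a profitable contract and for which the problem is not trivial (Theorem~\ref{main}). Neither compactness nor continuity is required of the menu. The comparison principle applies to bounded semicontinuous functions, which need not be monotone.
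\item[(2)] The optimal survival function is always log-concave (Theorem~\ref{visc}). In their model it is a classical solution for all claim distributions, apart from possible kinks at the atoms of the XL lines (Theorem~\ref{reg}).
\item[(3)] For compound Poisson claims, a modification of their scheme gives two-sided bounds that differ by $O(h)$, with an explicit constant (Theorem~\ref{num}). Only a first moment is needed. We know of no earlier error bound for a numerical scheme for this problem.
\end{itemize}

Several tools are borrowed. We use Perron's method \citep{I87}, the passage from viscosity to distributional inequalities \citep{I95}, and the mollification of supersolutions of Bellman equations \citep{Kr}. The inequality at zero is a generalized boundary condition of the kind found in \citet{So} and \citet[Section~7]{CIL}. Solving for the derivative by iteration is the method of \citet{S01} and \citet{HV}; we apply it to the logarithmic derivative. Without control, log-concavity is a classical property of scale functions, which follows from their excursion representation \citep[Chapter~VII]{Be}.

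Section~2 describes the model, Section~3 contains the results, and Sections~4 and~5 give examples and a discussion. The lemmas are proved in the Appendix.

\section{Model formulation}

The claims of an insurer with $n$ lines are the points $(t,y)$ of a Poisson random measure $J$ on $(0,\infty)\times[0,\infty)^n$ with intensity $dt\,\Pi(dy)$, where $y_k$ is the loss in line $k$. The measure $\Pi$ is $\sigma$-finite and otherwise arbitrary, so one event may hit several lines. Let $\tilde J$ be the compensated measure and let $B$ be an independent Brownian motion in $\R^d$. We work on the canonical space of $(J,B)$ with its completed filtration.

A \emph{menu} is a standard Borel space $A$ of contracts, together with Borel maps
\[
a\mapsto c_a\in\R,\qquad a\mapsto\sigma_a\in\R^d,\qquad (a,y)\mapsto R_a(y)\in[0,\infty).
\]
Here $R_a(y)$ is the total loss retained from the claim vector $y$, $\sigma_a$ is the volatility, and the drift $c_a$ accounts for the premiums. We require $v_a<\infty$ for each $a$, where
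\[
v_a=|\sigma_a|^2+\int(1\wedge R_a^2)\,d\Pi,\qquad w_a=1+|c_a|+v_a .
\]
A \emph{strategy} is a predictable $A$-valued process $\pi$ with $\int_0^tw_{\pi_s}ds<\infty$ a.s.\ for all $t$. Its surplus is
\begin{align*}
X_t=x&+\int_0^tc_{\pi_s}ds+\int_0^t\sigma_{\pi_s}\cdot dB_s
-\int_0^t\!\!\int R_{\pi_s}(y)\one_{\{R_{\pi_s}(y)\le1\}}\tilde J(ds,dy)\\
&-\int_0^t\!\!\int R_{\pi_s}(y)\one_{\{R_{\pi_s}(y)>1\}}J(ds,dy).
\end{align*}
With $\tau=\inf\{t\ge0:X_t<0\}$, the optimal survival function is
\[
\delta(x)=\sup_\pi P(\tau=\infty\mid X_0=x),\qquad x>0 .
\]
We put $\delta(0)=\delta(0+)$ and $\delta=0$ on $(-\infty,0)$. Our standing assumption is that some contract $a_0$ satisfies the net profit condition
\begin{equation}\label{npc}
c_{a_0}>\int R_{a_0}\one_{\{R_{a_0}>1\}}\,d\Pi .
\end{equation}
The following number measures how far the menu is from offering a riskless contract with nonnegative income:
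\begin{equation}\label{kappa}
\kappa=\inf_{a\in A}\frac{v_a+c_a^-}{1+c_a^+}.
\end{equation}

The generator of contract $a$ is
\[
\LL_a\varphi(x)=c_a\varphi'(x)+\tfrac12|\sigma_a|^2\varphi''(x)
+\int\big[\varphi(x-R_a)-\varphi(x)+R_a\one_{\{R_a\le1\}}\varphi'(x)\big]d\Pi ,
\]
and the HJB equation is
\begin{equation}\label{hjb}
H[u](x):=\sup_{a\in A}\frac{\LL_au(x)}{w_a}=0 .
\end{equation}
The weights keep $H$ finite. When $w_a$ is bounded, $H[u]$ has the same sign as $\sup_a\LL_au$, so \eqref{hjb} is the usual equation.

Two special cases will be used. In the \emph{compound Poisson case}, $\sigma_a=0$ for all $a$, $\Pi=\beta F$ for a probability measure $F$ and some $\beta>0$, and the net premiums $p_a=c_a+\beta E[R_a;R_a\le1]$ are bounded above. Here $R_a$ is regarded as a random variable under $F$. Then
\[
\LL_a\varphi(x)=p_a\varphi'(x)-\beta\varphi(x)+\beta E\varphi(x-R_a),
\]
and \eqref{npc} reads $p_{a_0}>\beta ER_{a_0}$.

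The \emph{standard model} is the compound Poisson case studied by \citet{MZ}. The lines are independent, so each claim hits only one line. Line $k$ has claim distribution $F_k$, and the overall mean claim size is $\mu\in(0,\infty)$. Each line is assigned one of the families
\[
z\mapsto bz\ \ (\text{proportional}),\qquad z\mapsto z\wedge M\ \ (\text{XL}),\qquad
z\mapsto(z\wedge M)\vee(z-L)\ \ (\text{LXL}),
\]
with $b\in[0,1]$ and $M,L\in[0,\infty]$, and $A$ is the product of the parameter sets. The premium is
\[
p_a=(1+\eta)\beta\mu-(1+\eta_1)\beta(\mu-ER_a),\qquad\eta_1>\eta>0 .
\]
We take $a_0$ to be no reinsurance. In this model $w_a$ is bounded and $\kappa>0$. Indeed, if $v_a\to0$ along a sequence, then $ER_a\to0$ by dominated convergence, and so $c_a^-\to(\eta_1-\eta)\beta\mu>0$. If instead $\eta_1=\eta$, full reinsurance gives $\kappa=0$.

\section{Main results}

Except in Theorem~\ref{main}(a), we assume $\kappa>0$ throughout this section and the Appendix.

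A \emph{test function} is a smooth function on $\R$ that is bounded together with all its derivatives. For such a function,
\[
|\LL_a\varphi|\le2w_a\big(\|\varphi\|_\infty+\|\varphi'\|_\infty+\|\varphi''\|_\infty\big).
\]
Applying this to $\varphi$ and to $\varphi'$ shows that $H[\varphi]$ is bounded and Lipschitz. We say that $\varphi$ touches $u$ from above (below) at $x$ if $\varphi\ge u$ ($\varphi\le u$) on $\R$ and $\varphi(x)=u(x)$.

\begin{defn}\label{def}
Let $u:\R\to[0,\infty)$ be bounded and vanish on $(-\infty,0)$.
\begin{itemize}
\item[(1)] $u$ is a \emph{supersolution} of \eqref{hjb} if it is lower semicontinuous and $H[\varphi](x)\le0$ whenever a test function $\varphi$ touches $u$ from below at $x>0$.
\item[(2)] $u$ is a \emph{subsolution} if it is upper semicontinuous and $H[\varphi](x)\ge0$ whenever a test function $\varphi$ touches $u$ from above at $x>0$. If $u(0)>0$, the same is required at $x=0$. We call this last requirement the \emph{boundary inequality}.
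\item[(3)] $u$ is a \emph{viscosity solution} if it is continuous on $[0,\infty)$, it is a subsolution, and $u\one_{(0,\infty)}$ is a supersolution.
\end{itemize}
\end{defn}

\subsection{Viscosity solution}

Let $\mathcal S$ be the set of supersolutions $\bar u$ with $\liminf_{x\to\infty}\bar u(x)\ge1$. The first theorem rests on four lemmas.

\begin{lemma}\label{L1}
The function $\delta$ is nondecreasing, is positive on $(0,\infty)$, and tends to one at infinity. The function $\delta_*(x)=\delta(x-)$ belongs to $\mathcal S$.
\end{lemma}

\begin{lemma}\label{L2}
Let $\theta=2+2/\kappa$. There is a nondecreasing test function $g\ge0$ with $g(0)>0$ such that $\LL_ag(x)\le-e^{-\theta x}w_a$ for all $x\ge0$ and $a\in A$.
\end{lemma}

\begin{lemma}\label{L3}
For $\bar u\in\mathcal S$ and $s>0$ there is a test function $\psi$ such that $0\le\psi\le\bar u(\cdot+s)+s$, $\liminf_{x\to\infty}\psi(x)\ge1$, and $\LL_a\psi\le0$ on $[0,\infty)$ for all $a\in A$.
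\end{lemma}

\begin{lemma}\label{L4}
Every $\bar u\in\mathcal S$ satisfies $\delta_*\le\bar u$.
\end{lemma}

\begin{theorem}\label{visc}
The function $\log\delta$ is concave on $(0,\infty)$, and $\delta$ is a viscosity solution of \eqref{hjb}.
\end{theorem}

\begin{proof}
\emph{Log-concavity.} Fix $y>s>0$, put $\lambda=\delta_*(y)/\delta_*(y+s)$, and define
\[
\bar u(x)=\begin{cases}\min\{\delta_*(x),\lambda\delta_*(x+s)\},&x\le y,\\ \delta_*(x),&x\ge y.\end{cases}
\]
The two expressions agree at $y$, so $\bar u$ is lower semicontinuous. We claim that $\bar u\in\mathcal S$.

Let $\varphi$ touch $\bar u$ from below at $x>0$. If $\bar u(x)=\delta_*(x)$, then $\varphi$ also touches $\delta_*$ from below, and $H[\varphi](x)\le0$ by Lemma~\ref{L1}. Otherwise $x<y$ and $\varphi(x)=\lambda\delta_*(x+s)$. Subtract from $\varphi$ a nonnegative test function that vanishes on $(-\infty,(x+y)/2]$, so that $\varphi\le0$ on $[y,\infty)$. This does not change $H[\varphi](x)$, because there are no upward jumps. Now $\varphi(\cdot-s)/\lambda$ touches $\delta_*$ from below at $x+s$, and again $H[\varphi](x)\le0$. This proves the claim.

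Lemma~\ref{L4} at the point $y-s$ gives
\[
\delta_*(y-s)\,\delta_*(y+s)\le\delta_*(y)^2 .
\]
Thus $\log\delta_*$ is monotone and midpoint concave on $(0,\infty)$, hence concave and continuous there. Since $\delta_*(x)\le\delta(x)\le\delta_*(x+)$, we get $\delta_*=\delta\one_{(0,\infty)}$, and $\delta$ is continuous on $[0,\infty)$.

\emph{Subsolution property.} Suppose that $\varphi$ touches $\delta$ from above at $x_0\ge0$, that $\delta(x_0)>0$, and that $H[\varphi](x_0)<0$. Add to $\varphi$ a small positive multiple of $(x-x_0)^2/(1+(x-x_0)^2)$. We can then find $\xi>0$ and a bounded open interval $V\ni x_0$ such that
\[
H[\varphi]<0\ \text{ and }\ \varphi>\xi\ \text{ on }V,\qquad\varphi\ge\delta+\xi\ \text{ outside }V .
\]
The function $\bar u=\min\{\delta_*,\varphi-\xi\}$ is nonnegative and lower semicontinuous, and it equals $\delta_*$ outside $V$.

Let $\zeta$ touch $\bar u$ from below at $x>0$. If $\bar u(x)=\delta_*(x)$, then $H[\zeta](x)\le0$. Otherwise $x\in V$ and $\varphi-\zeta$ has a global minimum at $x$, so $H[\zeta](x)\le H[\varphi](x)<0$. Hence $\bar u\in\mathcal S$. But $\bar u(x)<\delta_*(x)$ for $x>x_0$ close to $x_0$, which contradicts Lemma~\ref{L4}.
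\end{proof}

\subsection{Characterization}

\begin{prop}\label{comp}
If $\underline u$ is a subsolution with $\limsup_{x\to\infty}\underline u(x)\le1$ and $\bar u\in\mathcal S$, then
\[
\underline u\le\delta\le\bar u\qquad\text{on }(0,\infty).
\]
In the compound Poisson case with $p_a\ge0$ for all $a$, this remains true if the boundary inequality for $\underline u$ is replaced by $\underline u(0)=\limsup_{x\downarrow0}\underline u(x)$.
\end{prop}

\begin{proof}
The second inequality follows from Lemma~\ref{L4} and Theorem~\ref{visc}. For the first, fix $s,\eps>0$, take $\psi$ from Lemma~\ref{L3} applied to $\delta_*$, and put $\zeta=\psi+\eps g$. Then $H[\zeta](x)\le-\eps e^{-\theta x}$ for $x\ge0$. It suffices to prove $\underline u\le\zeta$, since we may then let $\eps$ and $s$ tend to zero.

Suppose that $D=\sup(\underline u-\zeta)>0$. We have $\underline u-\zeta\le0$ on $(-\infty,0)$ and for all large $x$. Thus $\{\underline u-\zeta\ge D/2\}$ is a compact subset of some interval $[0,K]$. The supremum is attained at a point $x_0\ge0$, where $\underline u(x_0)>0$. The function $\zeta+D$ touches $\underline u$ from above at $x_0$, and $H[\zeta+D](x_0)<0$. This is a contradiction.

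Under the alternative hypothesis we move the maximum away from zero. Given $\xi\in(0,D/2)$, there is $y>0$ with $(\underline u-\zeta)(y)>D-\xi$. Let $\chi$ be a nonincreasing test function equal to $\xi$ on $(-\infty,0]$ and to $0$ on $[y,\infty)$. The maximum of $\underline u-\zeta-\chi$ exceeds $D-\xi$, so it is attained at some $x_0\in(0,K]$. Since $p_a\ge0$, we have $\LL_a\chi\le\beta\xi$. Therefore
\[
0\le H[\zeta+\chi](x_0)\le-\eps e^{-\theta K}+\beta\xi ,
\]
which is false for small $\xi$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Consider any menu that satisfies \eqref{npc}.
\begin{itemize}
\item[(a)] If $\kappa=0$, then $\delta=1$ on $[0,\infty)$.
\item[(b)] If $\kappa>0$, then $\delta(0)<1$, and $\delta$ is the only viscosity solution of \eqref{hjb} that tends to one at infinity.
\item[(c)] In the compound Poisson case with $\kappa>0$ and $p_a\ge0$ for all $a$, the uniqueness in (b) holds without the boundary inequality.
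\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $x>0$ and $\eps\in(0,x/2)$. For $k\ge1$ choose $a_k$ such that, with $t_k=1/(1+c_{a_k}^+)$,
\[
t_k(v_{a_k}+c_{a_k}^-)\le\eps2^{-k}.
\]
Hold $a_1,a_2,\dots$ for successive periods of lengths $t_1,t_2,\dots$. Over all these periods, the negative drift totals at most $\eps$, a retained claim above $1$ occurs with probability at most $\eps$, and the martingale part has variance at most $\eps$. By Doob's inequality, outside an event of probability $\eps+4\eps/x^2$ we have $X_t\ge\int_0^tc_{\pi_s}^+ds$ throughout the periods.

If $\sum t_k=\infty$, this defines a strategy, and $\delta(x)\ge1-\eps-4\eps/x^2$. Otherwise $\sum t_kc_{a_k}^+=\sum(1-t_k)=\infty$. We then switch to $a_0$ after finitely many periods, when the lower bound on the surplus is as large as we wish. The survival probability under $a_0$ tends to one with the surplus, by \eqref{npc}, so the same bound on $\delta(x)$ follows. Let $\eps\to0$.

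(b), (c) Existence is Theorem~\ref{visc} and uniqueness is Proposition~\ref{comp}. If $\delta(0)$ were equal to $1$, then $g/g(0)$ would touch $\delta$ from above at $0$. This contradicts the boundary inequality, because $H[g](0)<0$.
\end{proof}

For contracts with nonnegative net premium, part (c) contains Theorem~3.2 of \citet{MZ}. Indeed, a nondecreasing solution in their sense is nonnegative: if $u(0)<0$, then $\LL_{a_0}u>0$ at all small points of differentiability. It also satisfies our inequalities on $(0,\infty)$, since the additional term $\beta E[\varphi(x-R_a);R_a>x]$ in our generator has the favourable sign in both tests. If full reinsurance is allowed, uniqueness fails without the boundary inequality (Example~\ref{ex1}).

\medskip
For the rest of Section~3 we consider the compound Poisson case, where log-concavity leads to an equation for $\delta'/\delta$. Put
\[
\Lambda=\frac{\beta}{p_{a_0}},\qquad I=\log\frac{p_{a_0}}{p_{a_0}-\beta ER_{a_0}},\qquad
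\Phi_a(s)=p_as-\beta E\big(1-e^{-sR_a}\big),
\]
\[
p_*=\inf\{p_a:\Phi_a(\Lambda)>0\},\qquad A_*=\{a:p_a\ge p_*\},\qquad\gamma=\beta/p_* .
\]
Since $\Phi_{a_0}(\Lambda)>0$, we have $a_0\in A_*$. Let $\MM$ be the set of nonincreasing functions $m:[0,\infty)\to[0,\Lambda]$. For $m\in\MM$, $x\ge0$ and $p_a>0$ define
\begin{equation}\label{T}
T_am(x)=\frac{\beta}{p_a}E\Big[1-\one_{\{R_a\le x\}}\exp\Big(-\int_{x-R_a}^xm\Big)\Big],\qquad Tm=\inf_{a\in A_*}T_am .
\end{equation}
Let $f_m(x)=\exp\int_0^xm$ for $x\ge0$ and $f_m(x)=0$ for $x<0$. In $\LL_af_m$, the derivative is understood to be $mf_m$.

\begin{lemma}\label{L5}
We have $p_*\ge\kappa(1-e^{-\Lambda})/(2\Lambda)>0$. Moreover, for $m,m_1\in\MM$ and $x,s\ge0$:
\begin{itemize}
\item[(1)] $T_am$ is nonincreasing and $Tm\in\MM$. If $m\le m_1$ on $[0,x)$, then $Tm(x)\le Tm_1(x)$.
\item[(2)] $|Tm(x)-Tm_1(x)|\le\gamma\int_0^x|m-m_1|$ and $Tm(x+s)\le T[m(\cdot+s)](x)$.
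\item[(3)] On $[0,\infty)$, $\LL_af_m=p_af_m\,(m-T_am)$ if $p_a>0$, and $\LL_af_m\le0$ if $a\notin A_*$.
\item[(4)] $T$ has exactly one fixed point $\ell\in\MM$, and $\int_0^\infty\ell\le I$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L6}
Let $m\in\MM$ be integrable, and let $\alpha:[0,\infty)\to A_*$ be a Borel map with $T_{\alpha(x)}m(x)\le m(x)$ for all $x$. Then the stationary strategy $\pi_t=\alpha(X_{t-})$ is well defined, and its survival probability from $x\ge0$ is at least $\exp(-\int_x^\infty m)$.
\end{lemma}

\begin{theorem}\label{reg}
In the compound Poisson case the following hold.
\begin{itemize}
\item[(a)] $\delta(x)=\exp(-\int_x^\infty\ell)$ for $x\ge0$. At every continuity point of $\ell$, the function $\delta$ is differentiable and $\sup_a\LL_a\delta=0$.
\item[(b)] Suppose that $A$ is compact metric and that $p_a$ and $R_a(y)$ are continuous in $a$, as in the standard model. Then $\ell$ is right-continuous and there is an optimal stationary strategy.
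\item[(c)] In the standard model, $\ell$ can jump only at an atom of $F_k$ for an XL line $k$. In particular, if there are no such atoms, then $\delta\in C^1[0,\infty)$, whatever the claim distributions of the other lines.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $u=f_\ell/f_\ell(\infty)$. By Lemma~\ref{L5}(3) and the boundedness of $p_a$ on $A_*$,
\begin{equation}\label{point}
\sup_{a\in A}\LL_au(x)=0\qquad(x\ge0),
\end{equation}
where $u'$ means $\ell u$. By Theorem~\ref{main}, it suffices to show that $u$ is a viscosity solution.

If $\varphi$ touches $u\one_{(0,\infty)}$ from below at $x>0$, then $\ell(x-)u(x)\le\varphi'(x)\le\ell(x+)u(x)$. Since $\ell$ is nonincreasing, $\varphi'(x)=\ell(x)u(x)$. Hence $\LL_a\varphi(x)\le\LL_au(x)\le0$ for all $a$.

If $\varphi$ touches $u$ from above at $x\ge0$, then $\varphi'(x)\ge\ell(x+)u(x)$. For $y>x$ choose $a=a(y)\in A_*$ with $T_a\ell(y)\le\ell(x+)+y-x$. Then
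\[
\LL_a\varphi(y)\ge p_a\big[\varphi'(y)-u(y)T_a\ell(y)\big]-\beta\big[\varphi(y)-u(y)\big].
\]
The lower limit of the right side as $y\downarrow x$ is nonnegative. Since $w_a\ge1$ and $H[\varphi]$ is continuous, $H[\varphi](x)\ge0$.

(b) By (a),
\[
T_a\ell(x)=\frac\beta{p_a}\Big(1-\frac{E\delta(x-R_a)}{\delta(x)}\Big).
\]
The function $\delta$ is bounded and upper semicontinuous on $\R$. By Fatou's lemma, $(x,a)\mapsto T_a\ell(x)$ is lower semicontinuous on $[0,\infty)\times A_*$, and $A_*$ is compact. The infimum of a lower semicontinuous function over a compact metric factor is lower semicontinuous and is attained by a Borel selector \citep[Proposition~7.33]{BS}. Thus $\ell$ is lower semicontinuous and, being nonincreasing, right-continuous. The selector is optimal by Lemma~\ref{L6} and (a).

(c) Let $x>0$ not be an atom of any XL line, and let $a\in A_*$. It suffices to show that $\ell(x-)\le T_a\ell(x)$.

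First replace each LXL component with $M>x$ by $(M,L)=(x,0)$, which means no reinsurance. This leaves $\delta(x-R_a)$ unchanged and does not lower $p_a$, so it does not increase $T_a\ell(x)$. Next, for $0<\eps<x$, define $a(\eps)$ line by line:
\begin{itemize}
\item[] proportional: replace $b$ by $b(1-\eps/x)$;
\item[] XL: replace $M$ by $M\wedge(x-\eps)$ if $M\le x$, and keep $M$ if $M>x$;
\item[] LXL: replace $(M,L)$ by $(M\wedge(x-\eps),L+\eps)$.
\end{itemize}
Then $a(\eps)\to a$ as $\eps\to0$. For $F$-almost every $y$ with $R_a(y)\le x$, we have $R_{a(\eps)}(y)\le x-\eps$ for all small $\eps$. The only exception would be a claim of size exactly $x$ in an XL line with $M>x$, and this has probability zero. Since $\delta$ is continuous on $[0,\infty)$, Fatou's lemma gives
\[
\liminf_{\eps\to0}E\delta(x-\eps-R_{a(\eps)})\ge E\delta(x-R_a).
\]
Also $p_{a(\eps)}\to p_a>0$. By \eqref{point}, $\ell(x-\eps)\le T_{a(\eps)}\ell(x-\eps)$ for small $\eps$. Letting $\eps\to0$ gives $\ell(x-)\le T_a\ell(x)$.
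\end{proof}

\subsection{Numerical solution}

Fix $h>0$ and let $x_i=ih$. As in \citet{No} and \citet{MZ}, we compute an unnormalized solution from left to right. The difference is that we interpolate exponentially between grid points and do not round the claims. Put $f_h=0$ on $(-\infty,0)$ and $f_h(0)=1$. For $i=0,1,\dots$ set
\begin{equation}\label{scheme}
q_i=\inf_{a\in A_*}\frac\beta{p_a}\Big(1-\frac{Ef_h(x_i-R_a)}{f_h(x_i)}\Big),\qquad
f_h(x)=f_h(x_i)e^{q_i(x-x_i)}\quad\text{for }x_i<x\le x_{i+1}.
\end{equation}
Let $\ell_h=q_i$ on $[x_i,x_{i+1})$.

\begin{lemma}\label{L7}
We have $\ell_h\in\MM$, $q_i=T\ell_h(x_i)$ and $\ell\le\ell_h$. Moreover, $\ell_h(x+jh)\le T^j\ell_h(x)$ for all $x\ge0$ and $j\ge1$.
\end{lemma}

By Lemma~\ref{L5}(3), $T_a\ell_h\ge\ell_h$ whenever $0<p_a<p_*$. The infimum in \eqref{scheme} may therefore be taken over all contracts with $p_a>0$, and $p_*$ is not needed to run the scheme.

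\begin{theorem}\label{num}
In the compound Poisson case, let $C=4\Lambda+8\gamma I$ and $0<h\le1/(3\gamma)$. Then $f_h(\infty)<\infty$, and $\delta_h=f_h/f_h(\infty)$ has the following properties.
\begin{itemize}
\item[(a)] $\delta_h\le\delta\le e^{Ch}\delta_h$ on $[0,\infty)$. In particular, $\sup_{x\ge0}|\delta(x)-\delta_h(x)|\le Ch$.
\item[(b)] Suppose that each infimum in \eqref{scheme} is attained, at $a^{(i)}$ say. This holds under the hypothesis of Theorem~\ref{reg}(b). The strategy that holds $a^{(i)}$ while $X_{t-}\in[x_i,x_{i+1})$ has survival probability at least $\delta_h(x)\ge\delta(x)-Ch$ from every $x\ge0$.
\item[(c)] The order is exact:
\[
\limsup_{h\to0}\frac{\delta(0)-\delta_h(0)}h\ge\frac{\delta(0)\,\ell(0+)}2>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) A direct use of Gronwall's lemma would lose a factor $e^{\gamma x}$. We avoid this by iterating $T$ a number of times proportional to $x$.

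Fix $K>0$, and put $I_K=\int_0^K\ell$ and $D_K=\int_0^K(\ell_h-\ell)$. Since $T\ell=\ell$, Lemma~\ref{L7}, Lemma~\ref{L5}(2) and induction on $k$ give
\begin{equation}\label{key}
\ell_h\big(x+(k+1)h\big)\le T^{k+1}\ell_h(x)\le\ell(x)+\gamma D_K\frac{(\gamma x)^k}{k!}
\qquad(0\le x\le K,\ k\ge0).
\end{equation}
Choose $k=k(x)=\lfloor4\gamma x\rfloor+1$ and put $\lambda=1+4\gamma h$. Then $x+(k(x)+1)h\le\lambda x+2h$. Using $k^k/k!\le e^{k-1}$, we also have
\[
\int_0^\infty\gamma\frac{(\gamma x)^{k(x)}}{k(x)!}\,dx
\le\sum_{k\ge1}\frac{(k/4)^{k+1}}{(k+1)!}\le\sum_{k\ge1}\frac{e^{k-1}}{4^{k+1}}=\frac1{4(4-e)}<\frac15 .
\]
The function $\ell_h$ is nonincreasing with values in $[0,\Lambda]$. Integrating \eqref{key} over $[0,K]$ therefore yields
\[
\frac{I_K+D_K-2\Lambda h}{\lambda}\le\int_0^K\ell_h(\lambda x+2h)\,dx\le I_K+\frac{D_K}5 .
\]
Thus $(1-\lambda/5)D_K\le2\Lambda h+4\gamma hI$. Since $\lambda\le7/3$, we have $1-\lambda/5>1/2$. Letting $K\to\infty$,
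\[
D(h):=\int_0^\infty(\ell_h-\ell)\le Ch .
\]
So $\ell_h$ is integrable and $\delta_h(x)=\exp(-\int_x^\infty\ell_h)$. Now (a) follows from Theorem~\ref{reg}(a).

(b) Attainment follows from lower semicontinuity in $a$, as in the proof of Theorem~\ref{reg}(b). For $x\in[x_i,x_{i+1})$, Lemma~\ref{L5}(1) gives $T_{a^{(i)}}\ell_h(x)\le T_{a^{(i)}}\ell_h(x_i)=\ell_h(x)$. Apply Lemma~\ref{L6}.

(c) Let $\nu$ be the measure on $(0,\infty)$ with $\nu((x,\infty))=\ell(x+)$. Its mass $\ell(0+)$ is positive because $\delta(0)<1$. For $x\in[x_i,x_{i+1})$ we have $\ell_h(x)\ge\ell(x_i)$, and hence $\ell_h(x)-\ell(x+)\ge\nu((x_i,x])$. By Fubini's theorem,
\[
\frac{D(h)}h\ge\int\big(\lceil y/h\rceil-y/h\big)\,\nu(dy).
\]
For each $y>0$, the average of $\lceil ys\rceil-ys$ over $s\in[S,2S]$ tends to $1/2$ as $S\to\infty$. Averaging over $s=1/h$ and using dominated convergence, we get $\limsup_{h\to0}D(h)/h\ge\ell(0+)/2$. Finally, $\delta(0)-\delta_h(0)=\delta(0)(1-e^{-D(h)})$ and $D(h)\to0$.
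\end{proof}

In the standard model, $\Lambda=1/((1+\eta)\mu)$ and $I=\log(1+1/\eta)$. In practice the recursion is stopped at some level $K$. The bound on $D(h)$ gives
\[
\frac{f_h(x)}{f_h(K)}\le\frac{\delta(x)}{\delta(K)}\le e^{Ch}\frac{f_h(x)}{f_h(K)}\qquad(0\le x\le K),
\]
and $1-\delta(K)$ is at most the ruin probability from $K$ under the fixed contract $a_0$.

\section{Examples}

\begin{example}[The boundary inequality is needed]\label{ex1}
In the standard model let $u=\one_{[0,\infty)}$. For $x>0$ we have $\LL_au(x)=-\beta P(R_a>x)\le0$, with equality for full reinsurance. So $u$ is a nondecreasing classical solution on $(0,\infty)$ with limit one. It differs from $\delta$, because $\delta(0+)<1$.

Hence Theorem~3.2 of \citet{MZ} needs either a restriction on the contracts, such as $p_a\ge0$, or a condition at zero. Theorem~\ref{main} covers both choices. By Theorem~\ref{reg}(a) they lead to the same function $\delta$, since contracts with $p_a\le0$ do not belong to $A_*$.
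\end{example}

\begin{example}[Kinks do occur under XL]
Take one XL line with $\beta=1$, $\eta=1$, $\eta_1=7$, and claims equal to $1$ or $3$ with equal probability. Retentions $M\le2$ have $p_a\le0$. For $M>2$ and $x<2$ we have $E\delta(x-R_a)=\delta(x-1)/2$, so it is optimal to take the largest premium, $p_a=4$. Thus the right derivative satisfies
\[
4\delta'(x)=\delta(x)-\tfrac12\delta(x-1),\qquad0\le x<2,
\]
and it drops by $\delta(0)/8$ at $x=1$. With the same claims and proportional or LXL contracts, $\delta$ is continuously differentiable by Theorem~\ref{reg}(c).
\end{example}

\begin{example}[Perturbation and investment]
If $|\sigma_a|$ is bounded away from zero and $c_a$ is bounded above, then $\kappa>0$. So Theorem~\ref{main}(b) applies to the perturbed model of \citet{LLY}. It continues to apply with heavy tails, dependent lines, unprofitable contracts and any nonnegative Borel reinsurance price.

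Alternatively, let the insurer in the standard model also hold an unrestricted amount $z\in\R$ in a stock with drift $r$ and volatility $\sigma>0$, as in \citet{S02}. This adds $rz$ to $c_a$ and $\sigma^2z^2$ to $v_a$. If the ratio in \eqref{kappa} tended to zero along a sequence, then $z$ would be bounded and $v_a+c_a^-\to0$. This would force $z\to0$ and $ER_a\to0$, and hence $c_a^-\to(\eta_1-\eta)\beta\mu>0$, a contradiction. So $\kappa>0$, and Theorems~\ref{visc} and~\ref{main}(b) apply to this unbounded menu.
\end{example}

\section{Discussion}

The characterization of the optimal survival function does not depend on the form of the contracts, on their prices or on the independence of the lines. It uses two features of the model: the dynamics are invariant under translation, and the surplus has no upward jumps. Together they give log-concavity. The resulting monotonicity of $\delta'/\delta$ is what makes the regularity result and the uniform error bound possible.

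Theorems~\ref{reg} and~\ref{num} are proved only for compound Poisson claims, and the rate concerns the scheme \eqref{scheme}. We do not claim it for schemes that round the claims to the grid. Error bounds in the presence of a Brownian part or of infinitely many small claims are left open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{L1}]
Monotonicity is clear, because the set of strategies does not depend on $x$. For a fixed contract let $Y$ be the surplus started at $0$, which is a L\'evy process, and let $\tau_y=\inf\{t:y+Y_t<0\}$.

Under $a_0$ we have $Y_t\to\infty$ a.s., so $P(\tau_y=\infty)\to1$ as $y\to\infty$. If $\tau_y$ were a.s.\ finite for some $y>0$, the strong Markov property would give $\inf Y=-\infty$. Hence $\delta>0$ on $(0,\infty)$ and $\delta(\infty)=1$. The function $\delta_*$ is nondecreasing and left-continuous, hence lower semicontinuous.

Now fix any $a$, and let $y,t,\eps>0$. Start from $y$ and hold $a$ until time $t$. On the event $\{j\eps<y+Y_t\le(j+1)\eps\}$, $j\ge1$, continue with a strategy that is $\eps$-optimal for the surplus $j\eps$, applied to the increments of $(J,B)$ after $t$. On the remaining event continue with $a$. By independence of increments,
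\[
\delta(y)\ge E[\delta_*(y+Y_t-\eps);\tau_y>t]-\eps .
\]
Letting $\eps\to0$ gives $\delta(y)\ge E[\delta_*(y+Y_t);\tau_y>t]$.

Let $\varphi$ touch $\delta_*$ from below at $x>0$. On $\{\tau_y\le t\}$ we have $y+Y_{\tau_y}\le0$, so $\varphi(y+Y_{\tau_y})\le0$. Dynkin's formula between $\tau_y$ and $t$ gives
\[
E[\varphi(y+Y_t);\tau_y\le t]\le t\,\|\LL_a\varphi\|_\infty P(\tau_y\le t).
\]
Therefore, for $x/2<y<x$,
\[
E\varphi(y+Y_t)\le\delta(y)+t\,\|\LL_a\varphi\|_\infty P(\tau_{x/2}\le t).
\]
Letting $y\uparrow x$, we get $E\varphi(x+Y_t)\le\varphi(x)+o(t)$ as $t\to0$. Hence $\LL_a\varphi(x)\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
Take a nonnegative nondecreasing test function with $g(x)=2e^\theta-e^{-\theta x}$ for $x\ge-1$. Let $x\ge0$. For $z>1$ we have
\[
g(x-z)-g(x)\le g(x-1)-g(x)\le-\tfrac12\theta^2e^{-\theta x},
\]
and for $0\le z\le1$ we have
\[
g(x-z)-g(x)+zg'(x)=-e^{-\theta x}(e^{\theta z}-1-\theta z)\le-\tfrac12\theta^2z^2e^{-\theta x}.
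\]
Hence
\[
e^{\theta x}\LL_ag(x)\le\theta\big(c_a-(1+1/\kappa)v_a\big)\le-\theta(v_a+c_a^-).
\]
The last step is clear if $c_a<0$, and it follows from $c_a\le v_a/\kappa$ if $c_a\ge0$. Finally, by \eqref{kappa},
\[
w_a=(1+c_a^+)+(v_a+c_a^-)\le(1+1/\kappa)(v_a+c_a^-)\le\theta(v_a+c_a^-).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
\emph{Step 1: inf-convolution.} Choose $\eps>0$ with $\eps\|\bar u\|_\infty<s^2/4$, and put
\[
u(x)=\min_{y\in\R}\{\bar u(y)+(x-y)^2/\eps\}.
\]
Every minimizer satisfies $|y-x|<s/2$. Hence $u$ is Lipschitz, $0\le u\le\bar u$, and $\liminf_{x\to\infty}u(x)\ge1$.

Suppose that $\varphi$ touches $u$ from below at $x>s/2$, and let $y>0$ be a minimizer for $x$. Then $\varphi(\cdot+x-y)-(x-y)^2/\eps$ touches $\bar u$ from below at $y$. Thus $\LL_a\varphi(x)\le0$ for all $a$.

\emph{Step 2: the inequality almost everywhere.} The function $u(x)-x^2/\eps$ is concave. So the second distributional derivative of $u$ is a Radon measure with nonpositive singular part. Let $u''$ be the density of its absolutely continuous part. At almost every $x$, $u$ has a second-order Taylor expansion with derivatives $u'(x)$ and $u''(x)$.

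Fix such a point $x>s/2$ and let $\xi>0$. The polynomial
\[
Q(y)=u(x)+u'(x)(y-x)+\tfrac12(u''(x)-\xi)(y-x)^2
\]
lies below $u$ near $x$. For small $r>0$, take a test function $u_r$ with $u-r^2\le u_r\le u$. Take also a smooth cutoff $0\le\chi_r\le1$ that equals $1$ on $[x-r,x+r]$ and vanishes outside $[x-2r,x+2r]$. Then $\varphi_r=\chi_rQ+(1-\chi_r)u_r$ touches $u$ from below at $x$, and $\varphi_r\to u$ pointwise as $r\to0$. Moreover,
\[
|\varphi_r(y)-u(x)-u'(x)(y-x)|\le C_1(y-x)^2\qquad(|y-x|\le1),
\]
with $C_1$ independent of $r$. By Step~1 and dominated convergence, $\LL_au(x)-\xi|\sigma_a|^2/2\le0$. Letting $\xi\to0$, we obtain $\LL_au\le0$ a.e.\ on $(s/2,\infty)$.

\emph{Step 3: mollification.} Let $\rho$ be a smooth probability density supported in $(-r,r)$, where $r<s/2$ and $r\,\mathrm{Lip}(u)\le s$. Put $\psi(x)=(u*\rho)(x+s)$. This is a test function with the first two required properties. Since the singular part above is nonpositive, $(u*\rho)''\le u''*\rho$.

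Since $u'$ has locally bounded variation, every bounded interval $V$ admits a constant $C_V$ with
\[
\int_V|u(y-z)-u(y)+zu'(y)|\,dy\le C_Vz^2\qquad(0\le z\le1).
\]
By Fubini's theorem, the jump part of $\LL_a$ therefore commutes with the convolution. Hence $\LL_a\psi(x)\le((\LL_au)*\rho)(x+s)\le0$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Take $\psi$ from Lemma~\ref{L3}, and consider any strategy started at $y>0$. By It\^o's formula and Lemmas~\ref{L2} and~\ref{L3}, the processes
\[
g(X_{t\wedge\tau})+\int_0^{t\wedge\tau}e^{-\theta X_r}dr\qquad\text{and}\qquad\psi(X_{t\wedge\tau})
\]
are nonnegative local supermartingales, hence supermartingales. The first shows that $\int_0^\tau e^{-\theta X_r}dr<\infty$ a.s., so $\limsup_{t\to\infty}X_t=\infty$ a.s.\ on $\{\tau=\infty\}$. The second converges a.s., and its limit is therefore at least one on $\{\tau=\infty\}$. By Fatou's lemma, $P(\tau=\infty)\le\psi(y)$.

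Thus $\delta(y)\le\bar u(y+s)+s$. For $x>0$, take $y=x-s$ and let $s\to0$. For $x\le0$ we have $\delta_*(x)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L5}]
If $\Phi_a(\Lambda)>0$, then $p_a\Lambda>\beta(1-e^{-\Lambda})E(1\wedge R_a)$. In particular $p_a>0$, so
\[
\kappa\le v_a+c_a^-\le2\beta E(1\wedge R_a).
\]
These two inequalities give the bound on $p_*$.

(1) For each $z\ge0$, the expression $\one_{\{z\le x\}}\exp(-\int_{x-z}^xm)$ is nondecreasing in $x$, because $m$ is nonincreasing. It depends only on the values of $m$ on $[0,x)$ and is nonincreasing in them. Also $0\le Tm\le T_{a_0}m\le\Lambda$.

(2) The first bound follows from $\beta/p_a\le\gamma$ on $A_*$ and $|e^{-t}-e^{-t'}|\le|t-t'|$ for $t,t'\ge0$. The second follows from $\one_{\{R_a\le x+s\}}\ge\one_{\{R_a\le x\}}$.

(3) The identity is a restatement of \eqref{T}. Since $m$ is nonincreasing, $f_m(x-z)\le f_m(x)e^{-zm(x)}$ for all $z\ge0$. Hence $\LL_af_m(x)\le f_m(x)\Phi_a(m(x))$. If $a\notin A_*$, the convex function $\Phi_a$ satisfies $\Phi_a(0)=0$ and $\Phi_a(\Lambda)\le0$, so $\Phi_a\le0$ on $[0,\Lambda]$.

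(4) By (1), the iterates of $T$ starting from the constant $\Lambda$ decrease to some $\ell\in\MM$. By (2), $\ell$ is a fixed point, and by Gronwall's lemma it is the only one. For $f=f_\ell$, (3) gives $\LL_{a_0}f\le0$. Integrating over $[0,K]$,
\[
p_{a_0}(f(K)-1)\le\beta E\int_{K-R_{a_0}}^Kf\le\beta f(K)ER_{a_0}.
\]
Thus $f(K)\le e^I$ for all $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L6}]
The function $G(x)=\int_0^xdy/p_{\alpha(y)}$ is a bi-Lipschitz bijection of $[0,\infty)$. Hence $t\mapsto G^{-1}(G(x)+t)$ is the unique absolutely continuous solution of $\dot y=p_{\alpha(y)}$ starting at $x$, and it spends zero time in any null set. Let $X$ follow this flow between claims and fall by $R_{\alpha(X_{t-})}(y)$ at a claim $(t,y)$. After ruin, use $a_0$. This defines a predictable strategy.

Let $u=f_m/f_m(\infty)$. By the chain rule between claims and the compensation formula,
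\[
u(X_{t\wedge\tau})-\int_0^{t\wedge\tau}\LL_{\alpha(X_s)}u(X_s)\,ds
\]
is a martingale. The integrand is nonnegative by Lemma~\ref{L5}(3). Since the premium is positive, $X_\tau<0$ on $\{\tau<\infty\}$. Therefore $u(x)\le Eu(X_{t\wedge\tau})\le P(\tau>t)$. Let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L7}]
Clearly $q_0\in[0,\Lambda]$. Suppose that $\Lambda\ge q_0\ge\dots\ge q_i\ge0$. Then $m=\ell_h\one_{[0,x_{i+1})}$ belongs to $\MM$, and
\[
0\le q_{i+1}=Tm(x_{i+1})\le Tm(x_i)=q_i .
\]
By induction, $\ell_h\in\MM$ and $q_i=T\ell_h(x_i)$ for all $i$.

If $\ell\le\ell_h$ on $[0,x_i)$, then for $x\in[x_i,x_{i+1})$ we have $\ell(x)\le T\ell(x_i)\le T\ell_h(x_i)=\ell_h(x)$. By induction, $\ell\le\ell_h$.

Finally, for $x\in[x_i,x_{i+1})$ we have $\ell_h(x+h)=T\ell_h(x_{i+1})\le T\ell_h(x)$, which is the last claim for $j=1$. If the claim holds for $j$, then parts (1) and (2) of Lemma~\ref{L5} give
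\[
\ell_h(x+(j+1)h)\le T\ell_h(x+jh)\le T[\ell_h(\cdot+jh)](x)\le T^{j+1}\ell_h(x).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Azcue and Muler(2014)]{AM}
Azcue, P. and Muler, N. (2014), \emph{Stochastic Optimization in Insurance: A Dynamic Programming Approach}, Springer.

\bibitem[Bertoin(1996)]{Be}
Bertoin, J. (1996), \emph{L\'evy Processes}, Cambridge University Press.

\bibitem[Bertsekas and Shreve(1978)]{BS}
Bertsekas, D. P. and Shreve, S. E. (1978), \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press.

\bibitem[Crandall et~al.(1992)]{CIL}
Crandall, M. G., Ishii, H. and Lions, P.-L. (1992), `User's guide to viscosity solutions of second order partial differential equations', \emph{Bulletin of the American Mathematical Society} 27, 1--67.

\bibitem[Hipp and Plum(2000)]{HP}
Hipp, C. and Plum, M. (2000), `Optimal investment for insurers', \emph{Insurance: Mathematics and Economics} 27, 215--228.

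\bibitem[Hipp and Vogt(2003)]{HV}
Hipp, C. and Vogt, M. (2003), `Optimal dynamic XL reinsurance', \emph{ASTIN Bulletin} 33, 193--207.

\bibitem[Ishii(1987)]{I87}
Ishii, H. (1987), `Perron's method for Hamilton--Jacobi equations', \emph{Duke Mathematical Journal} 55, 369--384.

\bibitem[Ishii(1995)]{I95}
Ishii, H. (1995), `On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions', \emph{Funkcialaj Ekvacioj} 38, 101--120.

\bibitem[Krylov(1997)]{Kr}
Krylov, N. V. (1997), `On the rate of convergence of finite-difference approximations for Bellman's equations', \emph{Algebra i Analiz} 9(3), 245--256.

\bibitem[Liang et~al.(2020)]{LLY}
Liang, X., Liang, Z. and Young, V. R. (2020), `Optimal reinsurance under the mean-variance premium principle to minimize the probability of ruin', \emph{Insurance: Mathematics and Economics} 92, 128--146. arXiv:2007.02547.

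\bibitem[Loeffen et~al.(2020)]{LMS}
Loeffen, R., Mart\'inez Sosa, J. E. and van Schaik, K. (2020), `Optimal switching between two spectrally negative L\'evy processes to minimise ruin probability', MIMS EPrint 2020.18, University of Manchester.

\bibitem[Masoumifard and Zokaei(2020a)]{MZ}
Masoumifard, K. and Zokaei, M. (2020a), `The optimal dynamic reinsurance strategies in multidimensional portfolio', arXiv:2001.01646.

\bibitem[Masoumifard and Zokaei(2020b)]{MZb}
Masoumifard, K. and Zokaei, M. (2020b), `Stochastic optimization of the dividend strategy with reinsurance in correlated multiple insurance lines of business', arXiv:2002.03295.

\bibitem[Neufeld and Nutz(2017)]{NN}
Neufeld, A. and Nutz, M. (2017), `Nonlinear L\'evy processes and their characteristics', \emph{Transactions of the American Mathematical Society} 369, 69--95.

\bibitem[Nozadi(2014)]{No}
Nozadi, A. E. (2014), \emph{Optimal Constrained Investment and Reinsurance in Lundberg Insurance Models}, PhD thesis, Karlsruhe Institute of Technology.

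\bibitem[Preischl and Thonhauser(2019)]{PT}
Preischl, M. and Thonhauser, S. (2019), `Optimal reinsurance for Gerber--Shiu functions in the Cram\'er--Lundberg model', \emph{Insurance: Mathematics and Economics} 87, 82--91. arXiv:1809.00990.

\bibitem[Schmidli(2001)]{S01}
Schmidli, H. (2001), `Optimal proportional reinsurance policies in a dynamic setting', \emph{Scandinavian Actuarial Journal} 2001(1), 55--68.

\bibitem[Schmidli(2002)]{S02}
Schmidli, H. (2002), `On minimizing the ruin probability by investment and reinsurance', \emph{Annals of Applied Probability} 12, 890--907.

\bibitem[Soner(1986)]{So}
Soner, H. M. (1986), `Optimal control with state-space constraint I', \emph{SIAM Journal on Control and Optimization} 24, 552--561.

\end{thebibliography}
\end{document}
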